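\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\HH}{\mathbb H}
\newcommand{\TT}{\mathrm{TT}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\err}{\operatorname{err}}

\title{When Do the Error Guarantees of Ternary Tests Combine?\\ A Converse to the Compactness Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider ternary tests, which Bhadane, Mooij, Boeken and Zoeter proposed for partially identifiable causal queries. Assuming that the statistical model is setwise compact, they characterize uniform control of columns of the error table by closedness of the corresponding regions, and they leave open whether compactness can be relaxed. We prove a converse. On a model without isolated points, two columns that can be controlled one at a time can always be controlled together if and only if the model is setwise compact. On a noncompact model without isolated points, no choice of topology restores their theorem. If such a model is convex and closed in total variation, the failure already occurs when a threshold is compared with two bounds that are linear in the distribution. For dominated models, with isolated points allowed, we determine for each of the 63 nonempty sets of error cells exactly when separate guarantees combine. The answer involves uniform identification of the distribution up to a list, whose length depends on the cells.
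\end{abstract}

\section{Introduction}

A partially identifiable binary causal query divides the observational distributions into three regions: those that force the answer $0$, those that force the answer $1$, and those that allow both. \citet{BMBZ} decide between the regions with a ternary test, and ask which columns of its error table can be controlled uniformly. They prove that a consistent test controlling given columns exists exactly when the corresponding regions are closed and the other regions are $F_\sigma$. This criterion is easy to use because it inspects one region at a time.

The criterion is proved under the assumption, made for simplicity, that the model $W$ of all observational distributions is compact in the topology of setwise convergence. This excludes the Gaussian location family, the distributions on $\mathbb N$, and even the strictly positive distributions on a finite set. Two directions are left open: relaxing compactness, and controlling arbitrary cells instead of whole columns.

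In this work, we determine how far compactness can be relaxed. Any criterion that inspects one region at a time implies that guarantees \emph{combine}: if each of two columns can be controlled by some test, then one test controls both. This property mentions no topology. We show that, on a model without isolated points, it is equivalent to setwise compactness. Every noncompact model without isolated points carries a problem in which either column can be controlled, while the sum of the worst-case errors in the two columns is at least one for every test and every sample size. The result needs no dominating measure, and it covers all convex models. If the model is convex and closed in total variation, the two regions can be taken to be half-spaces, as they are for Manski bounds.

With isolated points there is some room, and we find exactly how much when they are countable in number. The nonisolated points must form a setwise compact set, and away from this set the distribution must be uniformly identifiable. We prove this for tests with any finite number of outcomes and for every set $E$ of cells that meets all rows and satisfies a connectivity condition. In general the distribution must be identifiable up to a list of length $\gamma(E)-1$, where $\gamma(E)$ is the least number of columns whose cells in $E$ meet every row. For ternary tests on dominated models this leads to a classification of all 63 nonempty sets of cells (Table~\ref{tab}). Finally, we show that the obstruction appears in the treatment efficacy problem of \citet{BMBZ} once positivity is assumed.

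\subsection{Related Work}

\citet{LS} characterize testability of a given pair of hypotheses through the functions $P\mapsto P^nf$. \citet{DP} and \citet{Erm17} give simpler topological criteria under integrability or compactness assumptions, and \citet{BMBZ} build on the latter. \citet{GK} and \citet{BSGM} restrict the tests instead. In particular, \citet{BSGM} need no compactness for one-sided control, or for two-sided control when the test may suspend judgement. They also note that disjoint closures need not imply metric separation. Assumption-free characterizations for a given pair of hypotheses were recently obtained by \citet{LRR} for fixed samples and by \citet{Ram} for sequential tests. These works ask when given hypotheses are testable, whereas we ask on which models a criterion can hold for all hypotheses. \citet{Erm23} proves that $L_p$ compactness is necessary in a different problem, namely testing against the complements of shrinking balls.

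Three ideas come from outside statistics. The form of our main theorem is modelled on the theory of \citet{Ats}: disjoint closed subsets of a metric space are always at positive distance exactly when the nonisolated points form a compact set and the space is uniformly discrete away from it. That theorem does not apply here, because distinguishability of sets is not determined by pairwise distances (Section~\ref{sec:char}). The case $L=1$ of Lemma~\ref{lem:colour} is related to the theorem of \citet{Dor} that $\ell^1$-sequences in $L^1$ put mass on disjoint sets. Theorem~\ref{thm:linear} is a testing counterpart of the weak compactness theorem of \citet{James}, and its proof uses the inequality of \citet{Sim}.

\section{Combining Guarantees: Need for a Converse}\label{sec:setup}

Let $\cX$ be a separable metric space, and let the \emph{model} $W$ be any subset of the set $\cP(\cX)$ of Borel probability measures. The setwise topology is the coarsest one that makes $P\mapsto P(A)$ continuous for every Borel set $A$. We write $Pf=\int f\,dP$.

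Overlapping hypotheses $H^0,H^1$ with union $W$ give the regions $R_0=H^0\setminus H^1$, $R_1=H^1\setminus H^0$ and $R_2=H^0\cap H^1$. Every partition of $W$ into three sets arises in this way. It also arises from a causal query, provided each $P\in W$ is induced by at least two causal models.

More generally, consider a partition $R_0,\dots,R_{m-1}$ of $W$, where $m\ge2$ and regions may be empty. A test is a sequence of measurable maps $\phi_n:\cX^n\to\{0,\dots,m-1\}$. It is \emph{consistent} if $P^n(\phi_n=i)\to1$ for all $i$ and all $P\in R_i$. Its error in row $i$ and column $j\ne i$ is
\[
\err_{ij}(\phi_n)=\sup_{P\in R_j}P^n(\phi_n=i),\qquad \sup\emptyset=0.
\]

\begin{definition}[Controllable and Combinable Patterns]
A \emph{pattern} is a nonempty set $E$ of cells $(i,j)$ with $i\neq j$. It is \emph{controllable} for a partition if some consistent test has $\err_{ij}(\phi_n)\to0$ for all $(i,j)\in E$. It is \emph{combinable on $W$} if it is controllable for every partition of $W$ for which each of its cells is controllable on its own.
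\end{definition}

For $m=3$ and a nonempty set $I$ of regions, the property $\TT(I)$ of \citet{BMBZ} says that the pattern formed by the columns in $I$ is controllable.\footnote{They require one consistent test for each limiting level $\alpha>0$. The proof of Proposition~\ref{prop:chart} shows that this gives the same notion, for weak as well as strong consistency.} Their Theorem 11 shows that, for setwise compact $W$ with the weak topology,
\begin{equation}\label{eq:crit}
\TT(I)\iff\text{the regions in $I$ are closed and the other regions are $F_\sigma$}.
\end{equation}
Whatever the topology, \eqref{eq:crit} implies that $\TT(\{R_0\})$ and $\TT(\{R_1\})$ together give $\TT(\{R_0,R_1\})$. To limit the reach of \eqref{eq:crit}, we therefore study when guarantees combine. Two features of a pattern will matter.

\begin{definition}[Blocking Sets and Connected Patterns]
A set $S$ of outcomes is \emph{blocking} for $E$ if for every outcome $i$ there is $j\in S$ with $(i,j)\in E$. The least size of a blocking set is $\gamma(E)$. Distinct outcomes $i,j$ form a \emph{symmetric pair} if both $(i,j)$ and $(j,i)$ lie in $E$, and are \emph{adjacent} otherwise. The pattern is \emph{connected} if its adjacency graph is connected.
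\end{definition}

If the data exclude none of the regions of a blocking set, then every answer risks an error in $E$. Blocking sets exist exactly when $E$ has no empty row, and then $\gamma(E)\ge2$. For $m=3$, one column has an empty row, and two columns form a connected pattern with $\gamma=2$.

\section{Preliminaries}\label{sec:prelim}

We use a countable version of the framework of \citet{LS}. Fix a countable algebra $\mathcal A_0$ that generates the Borel sets. Let $\HH=[0,1]^{\mathbb N}$, with the compact metric $d(a,b)=\sum_{k\ge1}2^{-k}|a_k-b_k|$. The distance to the empty set is taken to be $1$.

\begin{definition}[Probes and Charts]
A \emph{probe} is a function $P\mapsto P^nf$, where $f:\cX^n\to[0,1]$ is measurable. A \emph{chart} is a sequence $G$ of probes that includes $P\mapsto P(A)$ for every $A\in\mathcal A_0$.
\end{definition}

A chart is an injection $G:\cP(\cX)\to\HH$. We write $d_G(P,Q)=d(G(P),G(Q))$, and $\cl_G(D)$ for the closure of $G(D)$ in $\HH$. This closure may contain points outside $G(W)$. A chart $G'$ \emph{refines} $G$ if it includes all probes of $G$. In that case $G$ is $G'$ followed by a continuous coordinate projection, which maps $\cl_{G'}(D)$ onto $\cl_G(D)$. Countably many charts have a common refinement.

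The next two propositions adapt arguments of \citet{LS} and \citet{DP}. They are proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:chart}
A pattern $E$ is controllable for a partition of $W$ if and only if some chart $G$ satisfies the following:
\begin{enumerate}
\item[(a)] each $R_i$ is $F_\sigma$ in $(W,d_G)$;
\item[(b)] $G(R_i)\cap\cl_G(R_j)=\emptyset$ for all $(i,j)\in E$;
\item[(c)] $\bigcap_{j\in S}\cl_G(R_j)=\emptyset$ for every blocking set $S$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:compact}
A set $K\subseteq\cP(\cX)$ is setwise compact if and only if $G(K)$ is compact for every chart $G$. In that case every probe is setwise continuous on $K$.
\end{proposition}

Conditions (a)--(c) persist under refinement. We call a chart \emph{adapted} if it satisfies (a) and (b). A single cell has no blocking set, so an adapted chart exists exactly when each cell of $E$ is controllable on its own. In that case every subpattern of $E$ with an empty row is controllable.

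Two disjoint sets $D,D'$ are \emph{distinguishable} if they admit a uniformly consistent binary test. By Proposition~\ref{prop:chart} applied to the model $D\cup D'$, this means that $\cl_G(D)\cap\cl_G(D')=\emptyset$ for some chart. Borrowing a term from \citet{GK}, we call $U\subseteq W$ \emph{verifiable} if some consistent test of the null $W\setminus U$ against $U$ is uniformly consistent under the null. This means that $U$ is open in $(W,d_G)$ for some chart.

\begin{definition}[Isolated Points and Core]
A point $P\in W$ is \emph{isolated} if $\{P\}$ and $W\setminus\{P\}$ are distinguishable. The \emph{core} $K$ of $W$ is the set of its nonisolated points.
\end{definition}

An isolated point is also isolated in total variation, since $d_{\rm TV}(P^n,Q^n)\le n\,d_{\rm TV}(P,Q)$. Hence a convex model with more than one element has no isolated points. A dominated model is separable in total variation, so it has at most countably many.

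\section{Obstructions to Combining Guarantees}

\subsection{A Noncompact Core}

We will construct closed sets that are hard to tell apart. The first lemma completes such sets to a partition.

\begin{lemma}\label{lem:extend}
Let $E$ be connected, let $G$ be a chart, and let $F_0,\dots,F_{m-1}$ be disjoint closed subsets of $(W,d_G)$. Then $G$ is adapted for some partition of $W$ with $F_i\subseteq R_i$ for all $i$.
\end{lemma}

\begin{proof}
Take a walk $v_1,\dots,v_N$ in the adjacency graph that visits every outcome, and choose $l(i)$ with $v_{l(i)}=i$. By Tietze's theorem there is a $d_G$-continuous $\theta:W\to[1,N]$ that equals $l(i)$ on $F_i$.

Give $t\in[1,N]$ the label $v_l$ if $|t-l|<1/2$. For $t=l+1/2$, write $\{v_l,v_{l+1}\}=\{i,j\}$ with $(i,j)\notin E$, and give $t$ the label $i$. The set $J_i$ of points labelled $i$ is a finite union of intervals, and it misses the closure of $J_j$ whenever $(i,j)\in E$. The sets $R_i=\theta^{-1}(J_i)$ therefore satisfy (a) and (b).
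\end{proof}

The second lemma says that a nonisolated point can be imitated, at any fixed sample size, by a closed shell around it. Since $W$ need not be dominated, we argue with tests directly and avoid mixtures.

\begin{lemma}\label{lem:shell}
Let $P\in K$, let $G$ be a chart, let $n\ge1$, and let $\varepsilon,\rho>0$. There is $r\in(0,\rho)$ such that, for every measurable $f:\cX^n\to[0,1]$, some $Q\in W$ satisfies
\[
r\le d_G(P,Q)\le\rho\qquad\text{and}\qquad Q^nf>P^nf-\varepsilon .
\]
\end{lemma}

\begin{proof}
Suppose not. Then for each large $k$ there is $f_k$ such that $Q^nf_k\le P^nf_k-\varepsilon$ for all $Q\in W$ with $1/k\le d_G(P,Q)\le\rho$. The sequence $(f_k)$ is bounded in $L^2(P^n)$. By weak compactness, Mazur's lemma and passage to a subsequence, there are finite convex combinations $\tilde f_k$ of $\{f_l:l\ge k\}$ that converge $P^n$-almost surely.

Define $f=\liminf_k\tilde f_k$ at every point of $\cX^n$. For each $Q\in W$ with $0<d_G(P,Q)\le\rho$, Fatou's lemma under $Q^n$ and bounded convergence under $P^n$ give
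\[
Q^nf\le\liminf_kQ^n\tilde f_k\le\lim_kP^n\tilde f_k-\varepsilon=P^nf-\varepsilon .
\]
Add the probe of $f$ to $G$. In the resulting chart no sequence in $W\setminus\{P\}$ converges to $P$. So $P$ is isolated, a contradiction.
\end{proof}

\begin{lemma}\label{lem:noncompact}
Let $E$ be connected with no empty row, and suppose that the core of $W$ is not setwise compact. Then some partition of $W$ has an adapted chart, and yet for every $n$ and every $\phi_n$,
\begin{equation}\label{eq:lower}
\sum_{i=0}^{m-1}\ \min_{j:(i,j)\in E}\err_{ij}(\phi_n)\ \ge\ 1 .
\end{equation}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:compact} there are a chart $G$ and a point $a\in\cl_G(K)\setminus G(K)$. We may assume that $a\notin G(W)$. Indeed, if $a=G(P)$ with $P\in W$, then $P$ is isolated. Choose a refinement $G'$ with $G'(P)\notin\cl_{G'}(K)$, and a point $a'\in\cl_{G'}(K)$ that projects to $a$. The only point of $G'(W)$ that projects to $a$ is $G'(P)$, so $a'\notin G'(W)$.

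Choose $P_k\in K$ such that $\delta_k=d(G(P_k),a)$ satisfies $\delta_{k+1}<\delta_k/3$. Let $B_k$ be the closed ball in $(W,d_G)$ with centre $P_k$ and radius $\delta_k/2$. Points of $G(B_k)$ have distance between $\delta_k/2$ and $3\delta_k/2$ from $a$, so the balls are disjoint.

Apply Lemma~\ref{lem:shell} at $P_k$ with sample size $k$ and $\varepsilon=1/k$. Do this $m$ times, first with $\rho=\delta_k/2$ and afterwards with $\rho$ smaller than the previous $r$. This gives disjoint closed shells $F_{k,0},\dots,F_{k,m-1}\subseteq B_k$. Put $F_j=\bigcup_kF_{k,j}$. If a sequence meets infinitely many balls, then its image under $G$ accumulates at $a\notin G(W)$, so it does not converge in $W$. Hence the disjoint sets $F_j$ are closed. Lemma~\ref{lem:extend} extends them to a partition for which $G$ is adapted.

For $k\ge n$, regard $\phi_n$ as a function of $k$ observations. Since $F_{k,j}\subseteq R_j$, we have $\err_{ij}(\phi_n)\ge P_k^n(\phi_n=i)-1/k$ for all $i\ne j$. The left side of \eqref{eq:lower} is therefore at least $1-m/k$. Let $k\to\infty$.
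\end{proof}

A constant test attains equality in \eqref{eq:lower}, so by this measure the data are of no use.

\subsection{Isolated Points That Cannot Be Listed}

The second obstruction concerns the part of the model away from its core.

\begin{definition}[List Identifiability]
A countable family $(D_t)_{t\in T}$ of disjoint subsets of $W$ is \emph{$L$-list identifiable} if for every $\varepsilon>0$ there are $n$ and measurable $w_t:\cX^n\to[0,1]$ such that
\[
\sum_{t\in T}w_t\le L\qquad\text{and}\qquad P^nw_t\ge1-\varepsilon\quad\text{for all }t\in T,\ P\in D_t .
\]
A countable set $D\subseteq W$ is $L$-list identifiable if its family of singletons is.
\end{definition}

Here $w_t$ is the probability that a randomized list with at most $L$ entries includes $t$. For $L=1$ the definition asks for uniformly consistent identification of $t$.

\begin{lemma}\label{lem:colour}
Let $S$ be a blocking set for $E$ of size $s=L+1$. Let $(D_t)_{t\in T}$ be a countable disjoint family that has a dominated union and is not $L$-list identifiable. Then there is a colouring $\chi:T\to S$ such that $E$ is not controllable for any partition with $D_t\subseteq R_{\chi(t)}$ for all $t$.
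\end{lemma}

\begin{proof}
Let $\varepsilon>0$ witness the failure of list identifiability, and let $\lambda$ be a dominating probability measure. Write $t(P)=t$ for $P\in D_t$.

\emph{A hard prior for each $n$.} Let $\Lambda$ be the set of $(w_t)\in L^\infty(\lambda^n)^T$ with $0\le w_t\le1$ and $\sum_tw_t\le L$ almost everywhere. It is convex, and compact in the product of the weak-$*$ topologies. Its closed subsets $\{w:P^nw_{t(P)}\ge1-\varepsilon\}$ have empty intersection, since a common element could be set to zero on a null set and would then satisfy the definition. Hence finitely many of them, indexed by $P_1,\dots,P_N$, have empty intersection.

The image of $\Lambda$ under $w\mapsto(P_k^nw_{t(P_k)})_{k\le N}$ is thus a compact convex set disjoint from $[1-\varepsilon,\infty)^N$. Strict separation gives a probability vector $\pi$ with
\[
\sum_k\pi_kP_k^nw_{t(P_k)}<1-\varepsilon\qquad\text{for all }w\in\Lambda .
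\]
Let $q_t$ be the $\lambda^n$-density of $\sum_{k:P_k\in D_t}\pi_kP_k^n$. At each sample point, arrange these finitely many nonzero numbers as $q_{(1)}\ge q_{(2)}\ge\cdots$, padded with zeros. Taking $w$ to select the $L$ largest shows that
\begin{equation}\label{eq:tail}
\int\sum_{k\ge s}q_{(k)}\,d\lambda^n>\varepsilon .
\end{equation}

\emph{One colouring for infinitely many $n$.} Choose the colours $\chi(t)$ independently and uniformly from $S$, and set
\[
\rho_n(\chi)=\int\min_{j\in S}\sum_{t:\chi(t)=j}q_t\,d\lambda^n\in[0,1].
\]
Fix a sample point and cut the ordered sequence into consecutive blocks of length $s$. If $q_{(bs)}>0$, then block $b$ receives all $s$ colours with probability $s!/s^s$. In that case it contributes at least $q_{(bs)}$ to every colour. Monotonicity gives $\sum_{b\ge1}q_{(bs)}\ge s^{-1}\sum_{k\ge s}q_{(k)}$. By \eqref{eq:tail},
\[
\mathbb E\,\rho_n(\chi)\ge\varepsilon\,s!/s^{s+1}\qquad\text{for every }n .
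\]
The reverse Fatou lemma now gives a colouring with $\limsup_n\rho_n(\chi)>0$.

\emph{The error bound.} For each outcome $i$ choose $j(i)\in S$ with $(i,j(i))\in E$. If $D_t\subseteq R_{\chi(t)}$ for all $t$, then every test satisfies
\[
\sum_i\err_{i,j(i)}(\phi_n)\ge\sum_i\int_{\{\phi_n=i\}}\ \sum_{t:\chi(t)=j(i)}q_t\,d\lambda^n\ge\rho_n(\chi).
\]
So the errors in $E$ do not all tend to zero.
\end{proof}

\section{Characterizing the Models on Which Guarantees Combine}\label{sec:char}

Let $W$ have at most countably many isolated points. The following condition rules out both obstructions.
\begin{quote}
$(\mathrm C_L)$\quad The core $K$ is setwise compact, and every $D\subseteq W$ that is distinguishable from $K$ is $L$-list identifiable.
\end{quote}
Such a set $D$ consists of isolated points, so it is countable. If $K=\emptyset$, the condition says that $W$ itself is $L$-list identifiable.

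\begin{lemma}\label{lem:suff}
A pattern $E$ is combinable on $W$ in each of the following cases:
\begin{enumerate}
\item[(i)] $E$ has an empty row;
\item[(ii)] $W$ is setwise compact;
\item[(iii)] $E$ has no empty row, $W\setminus K$ is countable, and $(\mathrm C_L)$ holds for $L=\gamma(E)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a partition with an adapted chart $G$. Let $Z$ be the union of the sets $\bigcap_{j\in S}\cl_G(R_j)$ over all blocking sets $S$. It is compact. By (b) and the definition of a blocking set, it is disjoint from $G(W)$. In case (i) there are no blocking sets, and in case (ii) we have $Z\subseteq\cl_G(W)=G(W)$. In both cases $Z=\emptyset$, and Proposition~\ref{prop:chart} applies.

In case (iii) we may assume $Z\neq\emptyset$. Since $G(K)$ is compact, we can choose $\kappa$ with $0<\kappa<d(Z,G(K))$. The set $D=\{P\in W:d(G(P),Z)<\kappa\}$ is then distinguishable from $K$. Take functions $(w_Q)_{Q\in D}$ that witness its $L$-list identifiability with some $\varepsilon<1/(L+1)$, and define the probes
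\[
g_j(P)=P^n\Big(\sup_{Q\in R_j\cap D}w_Q\Big),\qquad j=0,\dots,m-1 .
\]
They satisfy $\sum_jg_j\le L$ everywhere and $g_j\ge1-\varepsilon$ on $R_j\cap D$. Let $G'$ be $G$ with these probes added.

Suppose that $a\in\bigcap_{j\in S}\cl_{G'}(R_j)$ for a blocking set $S$. Then $a$ projects into $Z$, so $a\in\cl_{G'}(R_j\cap D)$ for each $j\in S$. The coordinates of $a$ that belong to the $g_j$ with $j\in S$ therefore sum to at least $(L+1)(1-\varepsilon)>L$. This is impossible. Hence $G'$ satisfies (a)--(c).
\end{proof}

Together, the preceding lemmas give our main result.

\begin{theorem}\label{thm:main}
Let $E$ be a connected pattern with no empty row, and let $W$ have at most countably many isolated points. The following are equivalent:
\begin{enumerate}
\item $E$ is combinable on $W$;
\item $W$ satisfies $(\mathrm C_L)$ for $L=\gamma(E)-1$.
\end{enumerate}
In particular, on a model without isolated points, $E$ is combinable if and only if the model is setwise compact.
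\end{theorem}

\begin{proof}
Lemma~\ref{lem:suff} gives $2\Rightarrow1$. Assume 1. By Lemma~\ref{lem:noncompact}, $K$ is setwise compact. Suppose that $D$ is distinguishable from $K$ but not $L$-list identifiable. Choose one chart $G$ that separates the closures of $D$ and $K$, and separates each of the countably many isolated points from the rest of $W$. Then $D$ has no accumulation point in $(W,d_G)$, so all its subsets are closed.

Being countable, $D$ is dominated. Colour it by Lemma~\ref{lem:colour}, using a smallest blocking set. By Lemma~\ref{lem:extend}, the colour classes extend to a partition for which $G$ is adapted. For this partition every cell of $E$ is controllable but $E$ is not, contradicting 1. Finally, if $K=W$, then $(\mathrm C_L)$ says only that $W$ is setwise compact.
\end{proof}

\noindent\textbf{Remark (the conditions are all different).} For $L\geq 2$, let
\[
W_L=\{\delta_k\otimes\mathrm{Ber}(l/(kL)):k\ge1,\ 1\le l\le L\}.
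\]
Every point is isolated, and one observation determines a correct list of length $L$. Now fix $n$ and let $k\to\infty$. Under each of the $L$ measures with first coordinate $k$, all $n$ observations equal $(k,0)$ with probability tending to one. At that sample, a list of length $L-1$ omits one of these measures with probability at least $1/L$. So $W_L$ satisfies $(\mathrm C_L)$ but not $(\mathrm C_{L-1})$. Every list length occurs in Theorem~\ref{thm:main}, because the cycle $\{(i,i+1\bmod m)\}_i$ is connected for $m\ge3$ and has $\gamma=m$.

\medskip
\noindent\textbf{Remark (pairwise separation is not enough).} Let $W$ consist of the uniform distributions on the linear hyperplanes of the spaces $\mathbb F_2^k$, $k\ge2$, taken as disjoint sample spaces. Every point is isolated, and any two have total variation distance at least $1/2$. However, $n$ observations in $\mathbb F_2^k$ lie in at least $2^{k-n}-1$ hyperplanes, all with the same likelihood. Averaging over the hyperplanes and letting $k\to\infty$ shows that $(\mathrm C_L)$ fails for every $L$. So list identifiability cannot be replaced by the uniform discreteness of Atsuji's theorem.

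\subsection{All Ternary Patterns}

For $m=3$ the patterns that are not connected can be treated with the same lemmas.

\begin{table}[h]
\centering\small
\begin{tabular}{|p{5.0cm}|c|l|p{5.0cm}|}
\hline
Pattern & Number & Example & Combinable on $W$ exactly when\\
\hline
Some row is empty & 36 & one column & always\\
\hline
No empty row, no symmetric pair & 2 & a cycle & $(\mathrm C_2)$ holds\\
\hline
No empty row, one symmetric pair & 15 & two columns & $(\mathrm C_1)$ holds\\
\hline
At least two symmetric pairs & 10 & three columns & every countable partition of $W$ into verifiable sets is $1$-list identifiable\\
\hline
\end{tabular}
\caption{The 63 ternary patterns on a dominated model.}\label{tab}
\end{table}

\begin{theorem}\label{thm:table}
For $m=3$ and dominated $W$, combinability is characterized by Table~\ref{tab}.
\end{theorem}

\begin{proof}
There are $3^3=27$ patterns with no empty row. The other 36 are covered by Lemma~\ref{lem:suff}(i). A pattern with no empty row and no symmetric pair has exactly one cell in each row and each pair. It is thus one of the two cycles, which are connected with $\gamma=3$. There are $3\cdot3+1=10$ patterns with at least two symmetric pairs, and none has an empty row. Each of the remaining 15 is connected, and its symmetric pair is blocking, so $\gamma=2$. Theorem~\ref{thm:main} gives the second and third lines.

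For the last line, assume without loss of generality that $\{0,1\}$ and $\{0,2\}$ are symmetric pairs. Suppose that some countable partition of $W$ into verifiable sets is not $1$-list identifiable. Its members are open in a common chart. Colour them by Lemma~\ref{lem:colour} with the blocking set $\{0,1\}$, let $R_0,R_1$ be the colour classes, and let $R_2=\emptyset$. The regions are both open and closed, so the chart is adapted. Yet $E$ is not controllable.

Conversely, assume the stated condition and fix a partition with an adapted chart. By (b), both $R_0$ and $R_1\cup R_2$ are open. They are therefore $1$-list identifiable, and the resulting probe separates their closures in a refined chart. If $E$ omits $(1,2)$ or $(2,1)$, then every blocking set contains $0$ and another outcome, so (c) holds. Otherwise $E$ contains all six cells. The same argument then separates each region from the other two, and again (c) holds.
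\end{proof}

The condition in the last line always holds on a convex model. Probes are continuous along segments, so such a model is connected in every chart.

\subsection{The Range of the Closedness Criterion}

We now return to \eqref{eq:crit}, with closed and $F_\sigma$ sets understood relative to $W$.

\begin{corollary}\label{cor:notop}
Suppose that $W$ has no isolated points and is not setwise compact. Then some partition of $W$ is $\TT(\{R_0\})$ and $\TT(\{R_1\})$ but not $\TT(\{R_0,R_1\})$. Consequently, no topology on $W$ makes \eqref{eq:crit} true for all partitions and all $I$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:noncompact} to the pattern formed by columns $0$ and $1$. Each single column has an empty row and is thus controllable. If \eqref{eq:crit} held, then $R_0$ and $R_1$ would be closed and $R_2$ would be $F_\sigma$. This would give $\TT(\{R_0,R_1\})$, contrary to \eqref{eq:lower}.
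\end{proof}

For the weak topology we obtain the exact range for one and for two columns, with no assumption on the model.

\begin{corollary}\label{cor:weak}
Let $W\subseteq\cP(\cX)$ carry the weak topology.
\begin{enumerate}
\item For $|I|=1$, \eqref{eq:crit} holds for all partitions if and only if the weak and setwise topologies agree on $W$.
\item For $|I|=2$, \eqref{eq:crit} holds for all partitions if and only if these topologies agree on $W$ and $(\mathrm C_1)$ holds.
\end{enumerate}
\end{corollary}

\begin{proof}
The weak topology is metrizable and is generated by the integrals of countably many bounded continuous functions \citep[Section II.6]{Par}. Let $G_0$ be a chart that includes these integrals, rescaled to $[0,1]$.

Suppose that the topologies differ. Then there are $P_k\to P$ weakly in $W$ and a Borel set $A$ with $\inf_k|P_k(A)-P(A)|>0$. Put $R_0=\{P_k:k\ge1\}$ and $R_1=\{P\}$, and let $R_2$ be the rest. Add the probe $Q\mapsto Q(A)$ to $G_0$. In this chart $R_0$ and $R_1$ are closed in $W$ and have disjoint closures in $\HH$. So $\TT(\{R_0,R_1\})$ holds, and with it $\TT(\{R_0\})$, although $R_0$ is not weakly closed.

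Suppose that the topologies agree. A convergent sequence in $W$, together with its limit, is then setwise compact. By Proposition~\ref{prop:compact} all probes are weakly continuous on $W$. Hence every refinement of $G_0$ induces the weak topology on $W$, and the right side of \eqref{eq:crit} says exactly that an adapted chart exists. So \eqref{eq:crit} holds for all partitions if and only if the corresponding pattern is combinable. The isolated points are the weakly isolated ones, and there are at most countably many. Now apply Lemma~\ref{lem:suff}(i) and Theorem~\ref{thm:main}.
\end{proof}

For example, the two-column criterion holds on the noncompact model $\{N(k,1):k\in\mathbb Z\}$, where rounding the sample mean identifies $k$. It fails on $\{N(\theta,1):\theta\in\mathbb R\}$.

\section{Applications to Testing Causal Queries}

\subsection{Comparing a Threshold with Linear Bounds}

The regions in Lemma~\ref{lem:noncompact} are built from infinitely many shells, and one might hope that simpler queries escape the obstruction. Suppose that the identified set of an effect $\tau$ is an open interval $(Pg,Ph)$, where $g,h$ are bounded measurable functions and $Pg<Ph$ on $W$. The query $\tau\ge c$ then has the regions
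\begin{equation}\label{eq:linear}
R_0=\{P\in W:Pg\ge c\},\qquad R_1=\{P\in W:Ph\le c\},\qquad R_2=W\setminus(R_0\cup R_1).
\end{equation}
We call this a \emph{linear threshold problem}. Both $R_0$ and $R_1$ are closed in a chart that includes the rescaled probes of $g$ and $h$. So every such problem is $\TT(\{R_0\})$ and $\TT(\{R_1\})$.

\begin{theorem}\label{thm:linear}
Let $W$ be convex and closed in total variation. The following are equivalent:
\begin{enumerate}
\item $W$ is setwise compact;
\item every linear threshold problem on $W$ is $\TT(\{R_0,R_1\})$.
\end{enumerate}
If they fail, some linear threshold problem has nonempty regions $R_0,R_1$ at total variation distance zero.
\end{theorem}

We use the following inequality of \citet{Sim}. Let $(x_k)$ be a uniformly bounded sequence of real functions on a set $W$. Suppose that $\sum_k\lambda_kx_k$ attains its supremum on $W$ whenever $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. Then
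\[
\sup_W\limsup_kx_k\ \ge\ \inf\Big\{\sup_Wx:\ x\text{ is a finite convex combination of the }x_k\Big\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Lemma~\ref{lem:suff}(ii) gives $1\Rightarrow2$. Now suppose that $W$ is not setwise compact.

\emph{An infimum that is not attained.} Being closed and convex, $W$ is closed in the weak topology of the Banach space of finite signed measures. A bounded, uniformly countably additive set is relatively compact in that topology \citep[IV.9.1 and V.6.1]{DS}, which is finer than the setwise one. So $W$ is not uniformly countably additive: there are Borel sets $A_k\downarrow\emptyset$ with $\beta=\inf_k\sup_{P\in W}P(A_k)>0$.

The functions $x_k(P)=P(A_k)$ decrease to zero pointwise, while each finite convex combination of them has supremum at least $\beta$. By Simons' inequality there is a function $f=\sum_k\lambda_k\mathbf 1_{A_k}$ for which $\sigma=\sup_{P\in W}Pf$ is not attained. Put $u=\sigma-f$. Then $Pu>0$ on $W$, and $P_ku\to0$ for some sequence $P_k\in W$.

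\emph{An event that oscillates.} Suppose that $P_k(A)$ converges for every Borel set $A$. By the Vitali--Hahn--Saks theorem the limit is a probability measure $P$. Its density with respect to $\mu=\sum_k2^{-k}P_k$ is the weak $L^1(\mu)$ limit of the densities of the $P_k$. Mazur's lemma gives $P\in W$, but $Pu=0$, a contradiction. Hence there are $A$, $c$ and $\eta>0$ such that each of $P_k(A)>c+\eta$ and $P_k(A)<c-\eta$ holds infinitely often.

\emph{The problem.} Put $g=\mathbf 1_A-u$ and $h=\mathbf 1_A+u$, so that $Pg<Ph$ on $W$. Given $t\in(0,\eta)$, choose terms $P,P'$ of the sequence with $Pu\le t$, $P'u\le t$, $P(A)>c+\eta$ and $P'(A)<c-\eta$. The segment between them contains measures $Q_\pm$ with $Q_\pm(A)=c\pm t$. Since $Q_\pm u\le t$, we have $Q_+\in R_0$ and $Q_-\in R_1$. Their mixing weights differ by at most $t/\eta$, so $d_{\rm TV}(Q_+,Q_-)\le t/\eta$. For every test,
\[
\err_{10}(\phi_n)+\err_{20}(\phi_n)+\err_{01}(\phi_n)\ge Q_+^n(\phi_n\ne0)+Q_-^n(\phi_n=0)\ge1-nt/\eta .
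\]
Letting $t\to0$ completes the proof.
\end{proof}

\subsection{Treatment Efficacy Comparison Under Positivity}

Let $X$ and $Y$ be a binary treatment and a binary outcome, possibly confounded, with potential outcomes $Y_0,Y_1$. Write $p_{xy}=P(X=x,Y=y)$. \citet{BMBZ} test whether $\tau=P(Y=1\mid\mathrm{do}(X=1))$ is at least $c$, and we take $c\in(0,1)$. The sharp bounds are $p_{11}\le\tau\le1-p_{10}$ \citep{Man}. On the full simplex their test controls the cells $(1,0)$, $(2,0)$ and $(1,2)$.

Here all probes are polynomials, so every chart is a homeomorphism of the closed simplex onto its image. The closures in Proposition~\ref{prop:chart} can thus be read as Euclidean closures. Let $P^*$ be the distribution with $p_{11}=c$ and $p_{10}=1-c$.

First assume that all eight values of $(X,Y_0,Y_1)$ have positive probability. Then $W$ is the open simplex. Since $\tau=p_{11}+P(X=0)\Pr(Y_1=1\mid X=0)$, the identified set is the open interval $(p_{11},1-p_{10})$. This is a linear threshold problem with $R_0=\{p_{11}\ge c\}$ and $R_1=\{p_{10}\ge1-c\}$, so either column can be controlled. Both regions accumulate at $P^*$, so the two columns cannot be controlled together.

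Next assume only that $P(X=0)>0$. Then
\[
R_0=\{p_{11}\ge c\},\qquad R_1=\{p_{10}>1-c\},\qquad R_2=\{p_{11}<c,\ p_{10}\le1-c\}.
\]
Condition (b) holds for $(1,0)$ and $(2,0)$ because $R_0$ is closed, and for $(1,2)$ because $R_1$ is open. It now also holds for $(0,1)$, because $p_{11}+p_{10}<1$ on $W$. It fails for $(0,2)$ at points with $p_{11}=c$, and for $(2,1)$ at points with $p_{10}=1-c$. All three regions accumulate at $P^*$, so (c) fails whenever a blocking set exists. There are therefore exactly three maximal controllable patterns:
\[
\{(1,0),(2,0),(1,2)\},\qquad\{(1,0),(0,1),(1,2)\},\qquad\{(2,0),(0,1)\}.
\]
Positivity thus makes it possible to control the $(0,1)$-error, which declares a treatment effective when the bounds show that it is not. The price is one of the existing guarantees. Under a uniform bound $P(X=0)\ge\eta>0$ the model is compact, and by Lemma~\ref{lem:suff}(ii) all four cells can be controlled together.

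\section{Discussion}

On models without isolated points, setwise compactness is exactly what the two-column case of \eqref{eq:crit} requires. A criterion for noncompact models of this kind must examine the regions jointly, as condition (c) does. Alternatively, a practitioner can leave one row of the error table uncontrolled. That outcome then serves as a default answer, and all separately attainable guarantees in the other rows combine on every model.

Compactness of the core is necessary for connected patterns with no empty row on every model. We have not found an exact condition for combinability when there are uncountably many isolated points. We also leave open the patterns that are not connected, when there are more than three outcomes or the model is not dominated.

\appendix
\section{Proofs for Propositions in Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:chart}]
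\emph{Necessity.} We only use a consistent test whose errors in $E$ are below $1/m$ for all large $n$. Let $G$ include all the probes $g_{n,i}(P)=P^n(\phi_n=i)$. Then
\[
R_i=\bigcup_N\bigcap_{n\ge N}\{P\in W:g_{n,i}(P)\ge2/3\},
\]
which gives (a). Let $P\in R_i$ and $(i,j)\in E$. For large $n$, the probe $g_{n,i}$ exceeds $2/3$ at $P$ and is below $1/2$ on $R_j$, which gives (b). Finally, suppose that a point lies in $\bigcap_{j\in S}\cl_G(R_j)$ with $S$ blocking. For large $n$, its $m$ coordinates that belong to $g_{n,0},\dots,g_{n,m-1}$ are each below $1/m$, yet they sum to one. This proves (c).

\emph{Sufficiency.} Let $J_n$ be the largest $J\le n$ such that each of the first $J$ probes of $G$ uses at most $\sqrt n$ observations. Then $J_n\to\infty$. Estimate each of these probes by an average over $\lfloor\sqrt n\rfloor$ disjoint blocks, and estimate the other probes by zero. Call the result $\hat G_n$, and put $r_n=n^{-1/8}+2^{-J_n}$. By Hoeffding's inequality, for every $P$ the event
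\[
\Omega_n=\{d(\hat G_n,G(P))\le r_n\}
\]
fails with probability at most $2n\exp(-2\lfloor\sqrt n\rfloor n^{-1/4})$. This bound is summable and does not depend on $P$.

For $a\in\HH$, let $h_i(a)$ be the distance from $a$ to $\bigcup_{j:(i,j)\in E}G(R_j)$. If $h_i(a)=0$ for all $i$, then $\{j:a\in\cl_G(R_j)\}$ is blocking, contrary to (c). By compactness, $\kappa=\min_a\max_ih_i(a)>0$. By (a), $W$ is the union of $d_G$-closed sets $C_1,C_2,\dots$, where each $C_k$ lies in one region $R_{\ell(k)}$.

The test finds the least $k$ with $d(\hat G_n,G(C_k))\le r_n$. It outputs $\ell(k)$ if such a $k$ exists and $h_{\ell(k)}(\hat G_n)>r_n$. Otherwise it outputs the least $i$ that maximizes $h_i(\hat G_n)$. This rule is measurable.

Once $r_n<\kappa$, the output $i$ always satisfies $h_i(\hat G_n)>r_n$. On $\Omega_n$ this gives $h_i(G(P))>0$, so no error in $E$ occurs. Hence these errors tend to zero uniformly.

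For consistency, fix $P\in W$ and let $k$ be least with $P\in C_k$. The earlier sets are at positive distance from $P$, and $h_{\ell(k)}(G(P))>0$ by (b). For all large $n$, the test therefore outputs $\ell(k)$ on $\Omega_n$. By the Borel--Cantelli lemma it is even strongly consistent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
Let $K$ be setwise compact. By Dini's theorem, $\sup_{P\in K}P(A_k)\to0$ whenever $A_k\downarrow\emptyset$. Such a uniformly countably additive family has uniformly integrable densities with respect to some probability measure $\lambda$ \citep[IV.9.1 and IV.9.2]{DS}. So for each $\eta>0$ there is $C$ such that every $P\in K$ is the sum of a measure bounded by $C\lambda$ and a measure of mass at most $\eta$. For measurable $f,f':\cX^n\to[0,1]$ it follows that
\[
\sup_{P\in K}|P^nf-P^nf'|\le C^n\|f-f'\|_{L^1(\lambda^n)}+n\eta .
\]
We can approximate $f$ in $L^1(\lambda^n)$ by functions $f'$ that are constant on the cells of a product of finite Borel partitions. For these, $P^nf'$ is a polynomial in finitely many values $P(A)$. Hence every probe is a uniform limit on $K$ of setwise continuous functions. So every chart is continuous on $K$, and $G(K)$ is compact.

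Conversely, suppose that $G(K)$ is compact for every chart. Let $\nu$ lie in the closure of $K$ in the compact space of all $[0,1]$-valued functions on the Borel sets, with the product topology. Fix a Borel set $A$, and use the chart that records the probabilities of the sets in $\mathcal A_0\cup\{A\}$. Since its image of $K$ is closed, some $P_A\in K$ agrees with $\nu$ on these sets. All the $P_A$ agree on $\mathcal A_0$, so they are one measure $P$, and $\nu=P\in K$. Thus $K$ is closed in a compact space, and so it is setwise compact.
\end{proof}

\end{document}
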